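# Fast rates in robust empirical risk minimization are computationally intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a fraction $\varepsilon$ of the sample is corrupted, robust versions of empirical risk minimization (ERM) achieve excess risk of order $\varepsilon$, provided that the losses have four moments and satisfy Bernstein's condition. These estimators solve non-convex problems even when the loss is convex. We show that no polynomial-time method has the same guarantee unless NP = RP, however large its sample. This holds already for the hinge loss on the Euclidean ball, with covariates whose norm has a bounded fourth moment. For linear classes indexed by a polytope and bounded by $B$, we determine the optimal polynomial-time rate up to absolute constants. It equals $\min(1,B\varepsilon)$ and is attained by ordinary ERM. Under the usual covariance bound, the slow rate $\sqrt\varepsilon$ cannot be improved efficiently either. We also treat improper learners, assuming that noisy parities are hard, and least squares on the $\ell_1$ ball. The proofs are elementary and do not use the PCP theorem.

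## 1. Introduction

A few corrupted observations can ruin a model that is fitted by minimizing an average loss. Two kinds of remedies are available. Robust gradient methods [16, 19, 26] run in polynomial time, but for losses that are not strongly convex, such as the hinge loss, they only give slow rates. Methods based on robust estimates of the risk [3, 13, 23, 24, 25] give fast rates, but they come without efficient algorithms. This paper asks whether one method can have both advantages.

We work in the following framework. Let $(Z,Y)\in\mathbb R^d\times\{\pm1\}$ have distribution $P$, let $\mathcal K\subset\mathbb R^d$ be compact and convex, and set $f_\beta=\langle\beta,\cdot\rangle$. The loss $\ell$ is the hinge loss $(1-u)_+$ or the logistic loss $\log(1+e^{-u})$, and $\ell_\beta:=\ell(Yf_\beta(Z))$. If $\beta_*$ minimizes $\mathbb E\ell_\beta$ over $\mathcal K$, the excess risk is
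$$\mathcal E(\beta):=\mathbb E\ell_\beta-\mathbb E\ell_{\beta_*}.$$

Mathieu and Minsker [25] consider a sample of size $N$ merged with $\mathcal O$ outliers. Assuming four moments and Bernstein's condition [6], they construct a two-step estimator such that
$$\mathcal E(\widehat\beta)\le\bar\delta+C\,\frac{\mathcal O+s}{N}\tag{1.1}$$
with probability at least $1-e^{-s}$, for a range of $s$ that grows with $N$. Here $\bar\delta$ is a complexity term that tends to zero with $N$. Their one-step estimator has the exponent $3/4$ in the contamination term. Ordinary ERM is a convex program in our setting. Their objectives are not convex, and they propose gradient descent heuristics for minimizing them.

We prove that no efficient algorithm, whatever objective it uses, satisfies (1.1). The approach is to build a learning problem whose corrupted distribution is easy to simulate, while any good predictor for the clean distribution reveals the solution of a hard system of constraints. The main work lies in making the clean distribution satisfy Bernstein's condition with an absolute constant.

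### 1.1. Organization of the paper.

Section 1.3 defines efficient robust learners, and Section 1.4 summarizes the results and compares them with earlier work. Section 2 contains the complete statements, and Section 3 treats regression with quadratic loss. The lower bounds are proved in Section 4. The upper bounds, which are routine, are proved in the appendix.

### 1.2. Notation.

Positive absolute constants are denoted by $c$ and $C$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{KL}$ for the Kullback–Leibler divergence. The sub-Gaussian norm is $\|V\|_{\psi_2}:=\inf\{u>0:\mathbb Ee^{V^2/u^2}\le2\}$. A distribution on a finite set is identified with the vector of its probabilities.

Throughout, $\zeta$ is a random sign with $\Pr(\zeta=1)=3/4$, independent of everything else, and $\varphi(u):=\mathbb E\,\ell(\zeta u)$.

### 1.3. Efficient robust learners.

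The set $\mathcal K$ will be either a unit ball or a polytope given by rational linear inequalities. Observations are rational. The *size* of a problem is the number of bits needed to write down $\mathcal K$ and one observation.

A *learner* is a randomized algorithm that receives $\mathcal K$, the size and a number $\varepsilon\in(0,1/4)$. It chooses a sample size $N\ge4/\varepsilon$ as a function of the size and $\varepsilon$, reads $N$ observations, and returns $\widehat\beta\in\mathcal K$. It is *efficient, with exponent $A$*, if its running time is $O((\mathrm{size}/\varepsilon)^A)$. Since the learner chooses $N$, the term $\bar\delta$ in (1.1) can be made negligible.

We say that a learner has *accuracy $\delta$* on a problem in one of two senses.

- **(C) Contamination.** If the sample is i.i.d. from any $Q\ge(1-\varepsilon)P$, then $\mathcal E(\widehat\beta)\le\delta$ with probability at least $1/2$.
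- **(H) High confidence.** If the sample is i.i.d. from $P$, then $\mathcal E(\widehat\beta)\le\delta$ with probability at least $1-e^{-\varepsilon N}$.

These correspond to $\mathcal O/N\asymp\varepsilon$ and to $s/N=\varepsilon$ in (1.1). The outliers in (C) follow Huber's model, so our lower bounds also apply to the stronger adversary of [25]. A learner *attains the rate $\delta(\varepsilon)$* on a family if, for all sufficiently small $\varepsilon$, it has accuracy $\delta(\varepsilon)$ on every problem in the family.

### 1.4. Overview of the main results and comparison to existing bounds.

Both statements below concern problems that satisfy the moment and Bernstein conditions with absolute constants. For such problems the rate $C\varepsilon$ is statistically attainable.

**Theorem 1.1 (Informal).** *Consider the hinge loss on the Euclidean unit ball, with $\mathbb E\|Z\|^4\le C$. Unless NP = RP, no efficient learner attains the rate $\varepsilon\log^K(1/\varepsilon)$ for any $K$. Under the randomized exponential time hypothesis, every efficient learner loses a power of $1/\varepsilon$.*

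**Theorem 1.2 (Informal).** *Let $\mathcal K$ be a polytope and suppose that $|f_\beta(Z)|\le B$. Unless NP = RP, the best accuracy of an efficient learner under contamination is of order $\min(1,B\varepsilon)$, which is the accuracy of ordinary ERM.*

The purpose of robust ERM is to replace the envelope $B$ by variance parameters. Theorem 1.2 shows that this cannot be done in polynomial time. For $B\ge1/\varepsilon$ the excess risk stays bounded away from zero, so even the guarantee of the one-step estimator of [25] is out of reach. Under an average-case assumption, we show in addition that no efficient classifier of any form beats random guessing.

These results relate to earlier lower bounds as follows.

1. Several specific robust estimators are NP-hard to compute [8]. This does not exclude other estimators with the same guarantees. The reductions of Hardt and Moitra [20] and of Daniely [14] apply to all algorithms, but they do not produce clean data with the regularity required in (1.1).

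2. Hopkins and Li [21] began the study of worst-case hardness with regular clean data. They show that *certifying* moment bounds or resilience is hard under the small-set expansion hypothesis. For *estimation* they need a nonstandard version of that hypothesis with a unique solution. Uniqueness is essential for us too, and we derive it from NP ≠ RP. Their questions on Euclidean mean estimation are not settled here.

3. Statistical query bounds [1, 15, 17] concern a restricted class of algorithms. The reductions from variants of planted clique in [11] give gaps in the sample size. Our bounds hold for all algorithms and all polynomial sample sizes.

4. Efficient fast rates are known under additional structure, such as strong convexity in a known norm [26] or moment bounds that can be certified [22]. Our results show that some assumption beyond Bernstein's condition is necessary.

The construction uses several known ideas:

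- low-degree extensions and axis-parallel lines [4];
- the Sherali–Adams relaxation [28], with conditioning [5] and smoothing [27] of its solutions;
- Daniely's polynomial for parity [14], in the result on improper learners.

The hardness of approximately maximizing a quadratic form over a polytope goes back to [7], and codes have recently been used to obtain gaps without PCPs [9]. The new ingredient is a polytope in which every point is a mixture of one hidden vertex and a point that is spread out (Lemmas 4.5 and 4.6). This holds at every distance from the vertex, which is what Bernstein's condition requires.

## 2. Lower bounds for the excess risk.

### 2.1. Preliminaries.

Fix a sufficiently large absolute constant $D$. A problem is called *regular* if it satisfies the following assumption.

**Assumption 1.** For all $\beta\in\mathcal K$,
$$\mathbb Ef_\beta^4(Z)\le D^4\qquad\text{and}\qquad\mathbb E(\ell_\beta-\ell_{\beta_*})^2\le D^2\,\mathcal E(\beta).$$

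This implies the fourth moment and Bernstein conditions of [25]. The next statement is the form of (1.1) that serves as our benchmark.

**Proposition 2.1.** *There is an estimator, with unrestricted running time, that uses $N=\lceil Cd/\varepsilon^2\rceil$ observations and has accuracy $C\varepsilon$ in both senses on every regular problem.*

Besides NP ≠ RP, two hypotheses appear in some of the statements.

- **(ETH)** For some $\gamma>0$, no randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{\gamma n})$.
- **(XOR)** Let $w$ be uniform on $\{\pm1\}^n$ and $U$ uniform on $\{1,\dots,n\}^k$. There is $\gamma>0$ such that, for every sufficiently large $k$, no polynomial-time algorithm distinguishes with non-vanishing advantage between $\lfloor n^{\gamma k}\rfloor$ independent pairs $(U,\zeta\prod_iw_{U_i})$, all with the same $w$, and pairs with uniformly random labels.

Hypothesis (XOR) is the planted form of the assumption in [14]; see also [2, 18].

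### 2.2. Support vector machines.

Let $\mathcal P_{\rm svm}$ be the family of regular problems in which $\ell$ is the hinge loss, $\mathcal K$ is the Euclidean unit ball, and $\mathbb E\|Z\|^4\le D^4$.

**Theorem 2.1.** *The following statements hold in each of the senses (C) and (H).*

*(a) If NP ≠ RP, then for every $K$, no efficient learner attains the rate $\varepsilon\log^K(1/\varepsilon)$ on $\mathcal P_{\rm svm}$.*

*(b) Under (ETH), there is $c_0>0$ such that no learner with exponent $A\ge2$ attains the rate $\varepsilon^{1-c_0/\log A}$ on $\mathcal P_{\rm svm}$.*

**Remark 2.1.** In the hard problems for (C), $|\mathbb E[Y\mid Z]|\ge1/2$ and $f_{\beta_*}$ minimizes the hinge risk over all measurable functions. Thus they satisfy the margin condition of [25, Section 4.1]. We do not determine the best polynomial-time exponent on $\mathcal P_{\rm svm}$, and the proof does not cover the logistic loss on the ball.

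### 2.3. The optimal polynomial-time rate for polytopes.

For an integer $B\ge1$, let $\mathcal P_B$ be the family of regular problems in which $\mathcal K$ is a polytope and $\max_{\beta\in\mathcal K}|f_\beta(Z)|\le B$ almost surely. Set
$$\delta_{\rm C}:=\min(1,B\varepsilon),\qquad\delta_{\rm H}:=\min\Big(1,\frac{B\varepsilon}{\log(2B)}\Big).$$

**Theorem 2.2.** *Let $\ell$ be the hinge or the logistic loss.*

*(a) Ordinary ERM, applied to the observations that respect the bound $B$, is efficient. On $\mathcal P_B$ it has accuracy $C\delta_{\rm C}$ in the sense (C) and $C\delta_{\rm H}$ in the sense (H).*

*(b) Assume NP ≠ RP, and fix $\varepsilon$ and $B$. No efficient learner has accuracy $c\delta_{\rm C}$ in the sense (C), or $c\delta_{\rm H}$ in the sense (H), on all of $\mathcal P_B$.*

*(c) Restrict $\mathcal P_B$ further by requiring that $\mathcal K$ lie in the Euclidean unit ball and that $\mathbb EZZ^\top\preceq I$. Then the lower bound for (C) holds with $c\min(B\varepsilon,\sqrt\varepsilon)$.*

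**Remark 2.2.** Under the restrictions in (c), robust gradient methods attain the rate $\sqrt\varepsilon$ without using Bernstein's condition [16, 19]. Hence this condition improves the statistical rate from $\sqrt\varepsilon$ to $\varepsilon$ but leaves the polynomial-time rate unchanged.

### 2.4. Improper learners.

An *improper* learner may return any real-valued predictor, represented by a circuit.

**Theorem 2.3.** *Assume (XOR), and consider contaminated samples as in (C).*

*(a) Fix $\varepsilon,\delta>0$ and either loss. Consider the regular problems on polytopes in which $Y=\zeta f_{\beta_*}(Z)$, so that $f_{\beta_*}$ is the Bayes classifier and has error $1/4$. No efficient improper learner achieves misclassification error at most $1/2-\delta$, with probability at least $1/2$, on all of them.*

*(b) For every constant $K$, no efficient improper learner attains the rate $K\varepsilon$ on $\mathcal P_{\rm svm}$.*

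## 3. Example: regression with quadratic loss.

Let $\mathcal K$ be the unit ball of $\ell_1^d$, and let $Y=f_{\beta_*}(Z)+\eta$, where $\beta_*\in\mathcal K$ and $\eta$ is a symmetric random sign independent of $Z$. For the quadratic loss, $\mathcal E(\beta)=\|f_\beta-f_{\beta_*}\|_{L_2}^2$. Suppose that the class is sub-Gaussian around the target:
$$\|f_\beta-f_{\beta_*}\|_{\psi_2}\le D\,\|f_\beta-f_{\beta_*}\|_{L_2}\qquad\text{for all }\beta\in\mathcal K.\tag{3.1}$$
Under these conditions, the median-of-means estimator of [23] attains the rate $C\varepsilon$ with a polynomial sample. Efficient estimators break down at every positive level of contamination.

**Theorem 3.1.** *Assume NP ≠ RP, and fix any $\varepsilon>0$ and $T<\infty$. No efficient learner has accuracy $T$ in the sense (C) on all such problems.*

## 4. Proofs of the main results.

### 4.1. Technical tools.

**Lemma 4.1.**

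*(a) (Valiant and Vazirani [29].) Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every uniquely solvable system of Boolean constraints of arity at most 3. Then NP = RP.*

*(b) (Calabro, Impagliazzo, Kabanets and Paturi [12].) Under (ETH), there is $\gamma>0$ such that no randomized algorithm solves all uniquely satisfiable 3-CNF formulas with $n$ variables in time $O(2^{\gamma n})$.*

**Lemma 4.2.** *Suppose that a learner has accuracy $\delta$ on $P$ in the sense (H), and that $\mathrm{KL}(Q\|P)\le\varepsilon/4$. On an i.i.d. sample from $Q$, it returns $\widehat\beta$ with $\mathcal E(\widehat\beta)\le\delta$ with probability at least $1/2$.*

*Proof.* Let $u$ be the probability of failure under $Q$. By the data processing inequality, $u\,\varepsilon N\le N\,\mathrm{KL}(Q\|P)+\log2$. Since $\varepsilon N\ge4$, this gives $u\le1/2$. ∎

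### 4.2. A polytope with a hidden vertex.

Let $\mathbb F$ be a field of characteristic 2 with $p$ elements, let $H\subset\mathbb F$ have $h\ge2$ elements, and let $r\ge1$. We assume that
$$h^3\le p,\qquad\kappa:=\frac{rh}{p}\le\frac1{10},\qquad\text{and set}\quad M:=p^{2r+h+3}.$$
Below, $\mathbb E_x$ denotes the average over $x\in\mathbb F^r$.

Consider a system of constraints on $\mathbb F$-valued variables indexed by $H^r$. Each constraint has a *scope* $S\subset H^r$ of at most three points and forbids some assignments to $S$. We assume that the system has exactly one solution.

Let $\mathcal C$ be the additive group of polynomials $\Phi:\mathbb F^r\to\mathbb F$ of degree less than $h$ in each variable. Every assignment to $H^r$ extends uniquely to an element of $\mathcal C$, and we let $\Phi_*$ be the extension of the solution. By a *line* we mean an axis-parallel line in $\mathbb F^r$. A function belongs to $\mathcal C$ if and only if its restriction to every line has degree less than $h$.

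We use two choices of parameters.

- **(P1)** Given a Boolean system with $n$ variables and an integer $J\ge4$, take $h=\lceil\sqrt{\log_2n}\,\rceil$ and $r=\lceil\log_hn\rceil$. Let $p$ be the least power of two with $p\ge h^J$. Unary constraints force $n$ of the variables to be Boolean and the rest to vanish. For large $n$ we have $r\le h^2$, $\kappa\le h^{3-J}$ and $M\le n^{2J+3}$.
- **(P2)** Given a 3-CNF formula with $n$ variables and a fixed $r$, take $h=2$ and $p=2^{\lceil n2^{-r}\rceil}$. Split the variables into $2^r$ blocks, pad them with zeros, and view each block as an element of $\mathbb F$. Each clause involves at most three blocks. Here $\kappa=2r/p$ and $M=p^{2r+5}$.

A *window* is a set $W=\{x\}\cup S$, where $x\in\mathbb F^r$ and $S$ is a line or a scope. Every pair of points lies in a window. For a subset $I$ of a window, let $\mathcal C_I$ be the group of restrictions $\Phi|_I$ with $\Phi\in\mathcal C$. There are at most $2p^{2r}$ windows and $|\mathcal C_W|\le p^{h+2}$. Hence there are at most $M$ pairs $(W,\alpha)$ with $\alpha\in\mathcal C_W$.

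Let $\mathcal X_I$ be the set of characters $\chi:\mathcal C\to\{\pm1\}$ that depend only on $\Phi|_I$, and let $\mathcal X=\bigcup_W\mathcal X_W$. Then $|\mathcal X|\le M$. For $\theta\in\mathbb R^{\mathcal X}$, define
$$\mu_I^\theta(\alpha):=\frac1{|\mathcal C_I|}\sum_{\chi\in\mathcal X_I}\theta_\chi\,\chi(\alpha),\qquad\alpha\in\mathcal C_I.$$
We usually omit the superscript, and we write $\mu_x(a)$ and $\mu_{xy}(a,b)$ when $I=\{x\}$ and $I=\{x,y\}$.

Let $\theta_0$ be the coordinate of the trivial character. By orthogonality of characters, $\mu_I$ has total mass $\theta_0$, and $\mu_{I'}$ is its marginal whenever $I'\subset I$. Also, $|\mu_I(\alpha)|\le\|\theta\|_\infty$. All these linear forms can be computed in time polynomial in $M$ by linear algebra over $\mathbb F_2$.

Set
$$\Theta_0:=\{\theta:\ \theta_0=1,\ \mu_W(\alpha)\ge0\text{ for all }W,\alpha\}\subset[-1,1]^{\mathcal X}.$$
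For $\theta\in\Theta_0$, let $\iota(\theta)$ be the maximum over the scopes $S$ of the mass that $\mu_S$ gives to forbidden assignments. Define
$$\Theta:=\{\theta\in\Theta_0:\iota(\theta)=0\},\qquad m(\theta):=\mathbb E_x\big[1-\mu_x(\Phi_*(x))\big].$$
The polytope $\Theta$ can be written down without knowing $\Phi_*$. It contains $\theta_*:=(\chi(\Phi_*))_{\chi\in\mathcal X}$, for which each $\mu_I$ is the point mass at $\Phi_*|_I$.

A *local system* $\nu$ is a family of distributions $\nu_S$ on $\mathcal C_S$, indexed by the lines and scopes, that have common one-point marginals $\nu_x$. Each $\theta\in\Theta_0$ defines a local system. Moreover, if $\mu_x(a)>0$, then conditioning every $\mu_{\{x\}\cup S}$ on the value $a$ at $x$ gives another local system, denoted by $\mu^{x,a}$.

**Lemma 4.3.** *Let $\nu,\nu'$ be local systems, and set $\Delta(x)=1-\langle\nu_x,\nu'_x\rangle$ and $\bar\Delta=\mathbb E_x\Delta(x)$. For every point $y$ and every line $L$,*
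$$(1-\kappa)\Delta(y)\le\bar\Delta\qquad\text{and}\qquad(1-\kappa)^2\big(1-\langle\nu_L,\nu'_L\rangle\big)\le\bar\Delta.$$

*Proof.* Draw polynomials independently from $\nu_L$ and $\nu_L'$. If they differ, then they differ on at least a fraction $1-h/p$ of $L$. Therefore, for $y\in L$,
$$\Delta(y)\le1-\langle\nu_L,\nu'_L\rangle\le(1-h/p)^{-1}\,\mathbb E_{z\in L}\Delta(z).$$
Resampling the $r$ coordinates of $y$ one after another gives $(1-h/p)^r\Delta(y)\le\bar\Delta$, which implies the first claim. Substituting the first claim into the display gives the second. ∎

Take $\nu'$ to be the system of $\theta_*$. Then every $\theta\in\Theta_0$ satisfies
$$m_y:=1-\mu_y(\Phi_*(y))\le\frac{m(\theta)}{1-\kappa}\qquad\text{for all }y.\tag{4.1}$$
In particular, *if $m(\theta)\le2/5$, then the solution can be read off from $\theta$*: its value at $y$ is the most likely value of $\mu_y$.

**Lemma 4.4.** *Let $\nu$ be a local system that gives mass at most $1/2$ to the forbidden assignments of each scope. If $\mathbb E_x\|\nu_x\|^2>9/10$, then $\nu_y(\Phi_*(y))>8/9$ for every $y$.*

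*Proof.* Lemma 4.3 with $\nu'=\nu$ gives $\|\nu_y\|^2>8/9$ for every point and $\|\nu_L\|^2>7/8$ for every line. Thus each $\nu_y$ has an atom $\Psi(y)$ of mass greater than $8/9$, and each $\nu_L$ has an atom of mass greater than $7/8$. The latter must equal $\Psi|_L$, so $\Psi\in\mathcal C$.

For a scope $S$, the union bound gives $\nu_S(\Psi|_S)>2/3$, so $\Psi|_S$ is not forbidden. By uniqueness, $\Psi=\Phi_*$. ∎

**Lemma 4.5.** *If $\theta\in\Theta_0$ and $\iota(\theta)\le\kappa/2$, then*
$$\mathbb E_x\sum_{a\ne\Phi_*(x)}\mu_x(a)^2\le11\kappa.$$

*Proof.* Let $\Gamma(x,y)=\sum_a\sum_{b\ne b'}\mu_{xy}(a,b)\mu_{xy}(a,b')$. Conditioning first on the value at $y$, and then on the value at $x$, gives two expressions:
$$\Gamma(x,y)=\sum_{b\ne b'}\mu_y(b)\mu_y(b')\,\langle\mu_x^{y,b},\mu_x^{y,b'}\rangle=\sum_a\mu_x(a)^2\big(1-\|\mu_y^{x,a}\|^2\big).$$
Terms with zero weight are omitted. For $b\ne b'$, the systems $\mu^{y,b}$ and $\mu^{y,b'}$ have $\Delta(y)=1$. By Lemma 4.3 and the first expression, $\mathbb E_x\Gamma(x,y)\le\kappa$ for every $y$.

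Now suppose that $a\ne\Phi_*(x)$ and $\mu_x(a)\ge\kappa$. The system $\mu^{x,a}$ has forbidden mass at most $\iota(\theta)/\kappa\le1/2$ on each scope, and it violates the conclusion of Lemma 4.4 at the point $x$. Hence $\mathbb E_y(1-\|\mu_y^{x,a}\|^2)\ge1/10$.

By the second expression, such values $a$ contribute at most $10\kappa$ to the quantity in the lemma. The values with $\mu_x(a)<\kappa$ contribute at most $\kappa$. ∎

The next lemma lets us apply this estimate at every distance from $\theta_*$. Define
$$\lambda(\theta):=5m(\theta)+2\iota(\theta)/\kappa.$$

**Lemma 4.6.** *Every $\theta\in\Theta_0$ can be written as $\theta_*+\lambda(\theta)(\theta'-\theta_*)$, where $\theta'\in\Theta_0$ and $\iota(\theta')\le\kappa/2$.*

*Proof.* A window consists of at most four points, or of a point and a line. By Lemma 4.3 and the union bound,
$$1-\mu_W(\Phi_*|_W)\le5m(\theta)\le\lambda(\theta).$$
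If $\lambda(\theta)=0$, then $\theta=\theta_*$ and there is nothing to prove. Otherwise set $\theta'=\theta_*+(\theta-\theta_*)/\lambda(\theta)$. The display shows that $\mu_W^{\theta'}(\Phi_*|_W)\ge0$. Every other atom has mass $\mu_W^\theta(\alpha)/\lambda(\theta)\ge0$. Finally, $\iota(\theta')=\iota(\theta)/\lambda(\theta)\le\kappa/2$. ∎

### 4.3. The observations.

Let $q\ge2$ be a power of two, and let $0\le\pi\le1/q$. Define a distribution $\mathsf P_\pi$ of pairs $(x,\xi)$ as follows. The point $x$ is uniform on $\mathbb F^r$. Given $x$, the variables $\xi_a\in\{1,1-q\}$, $a\in\mathbb F$, are independent, and
$$\Pr(\xi_a=1-q)=\begin{cases}1/q,&a\ne\Phi_*(x),\\ \pi,&a=\Phi_*(x).\end{cases}$$
For $a\ne\Phi_*(x)$, the variable $\xi_a$ has mean zero and variance $q-1$.

Call the pair *exceptional* if $\xi_{\Phi_*(x)}\ne1$. Conditioned on the pair not being exceptional, $\mathsf P_\pi$ becomes $\mathsf P_0$. The law $\mathsf P_{1/q}$ does not depend on $\Phi_*$, so it can be simulated, and
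$$\mathrm{KL}(\mathsf P_{1/q}\|\mathsf P_\pi)\le\frac1q\log\frac1{q\pi}.\tag{4.2}$$

A *multiplier* is a family of functions $\omega_y:\mathbb F\to\mathbb Q$, $y\in H^r$, with $\sum_y\|\omega_y\|_\infty\le\Lambda$. It defines a random linear function of $\theta$,
$$g_\theta:=\sum_y\sum_{a,b}\xi_a\,\omega_y(b)\,\mu^\theta_{xy}(a,b).$$
We assume the normalization $\sum_y\omega_y(\Phi_*(y))=1$, so that $\Lambda\ge1$ and $g_{\theta_*}=\xi_{\Phi_*(x)}$.

Except in the proof of Theorem 2.3, we only need the *trivial* multiplier, in which one $\omega_y$ is identically 1 and the others vanish. In that case $g_\theta=\sum_a\xi_a\mu_x(a)$.

The next lemma says that, on clean data, $g_\theta$ is close to the constant $1-m(\theta)$.

**Lemma 4.7.** *For $\theta\in\Theta_0$, write $g_\theta-g_{\theta_*}=-m(\theta)+R_\theta$. Then*
$$|R_\theta|\le2q\Lambda\,\lambda(\theta)\qquad\text{and}\qquad\|R_\theta\|_{L_2(\mathsf P_0)}\le7\Lambda\sqrt{q\kappa}\,\lambda(\theta).$$

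*Proof.* The map $\theta\mapsto R_\theta$ is affine and vanishes at $\theta_*$. By Lemma 4.6, it suffices to prove both bounds without the factor $\lambda(\theta)$, assuming that $\iota(\theta)\le\kappa/2$. The first bound follows from $|g_\theta|\le(q-1)\Lambda$.

For the second, put $a_*=\Phi_*(x)$ and $b_y=\Phi_*(y)$. Under $\mathsf P_0$ we have $\xi_{a_*}=1$, so $R_\theta=\sum_y(T_{1y}+T_{2y}+T_{3y})$, where
$$T_{1y}=\omega_y(b_y)\big(m(\theta)-m_x\big),\qquad T_{2y}=\sum_{b\ne b_y}\big(\omega_y(b)-\omega_y(b_y)\big)\mu_{xy}(a_*,b),$$
$$T_{3y}=\sum_{a\ne a_*}\xi_a\sum_b\omega_y(b)\mu_{xy}(a,b).$$
By homogeneity, we may bound these terms assuming that $\|\omega_y\|_\infty=1$.

- By (4.1), $\mathbb ET_{1y}^2\le m(\theta)\big(\max_xm_x-m(\theta)\big)\le\kappa$.
- We have $|T_{2y}|\le2e_x$, where $e_x=\sum_{b\ne b_y}\mu_y(b)\,\mu_x^{y,b}(a_*)\le1$. Lemma 4.3, applied to $\mu^{y,b}$ and the system of $\theta_*$, gives $\mathbb E_xe_x\le\kappa$. Hence $\mathbb ET_{2y}^2\le4\kappa$.
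- Given $x$, the variables $\xi_a$ with $a\ne a_*$ are independent and centered. By Lemma 4.5, $\mathbb ET_{3y}^2\le11q\kappa$.

The claim follows from the triangle inequality, since $3+\sqrt{11}<7$. ∎

We record two consequences. First,
$$\Lambda^2(49q\kappa+4q^2\pi)\le10^{-4}\quad\Longrightarrow\quad\|R_\theta\|_{L_2(\mathsf P_\pi)}\le\lambda(\theta)/100.\tag{4.3}$$
Second, $\mathbb Ee^{V^2/u^2}\le1+u^{-2}e^{\|V\|_\infty^2/u^2}\,\mathbb EV^2$ for every bounded $V$. Therefore, for fixed $q$ and $\Lambda$ and all sufficiently small $\kappa$,
$$\|R_\theta\|_{L_4}+\|R_\theta\|_{\psi_2}\le10^{-4}\lambda(\theta)\qquad\text{under }\mathsf P_0.\tag{4.4}$$

To work on a ball, we must also control points outside $\Theta_0$. For $\theta\in\mathbb R^{\mathcal X}$, let $v(\theta)$ be the largest of the following numbers:

- $|\theta_0-1|$;
- $-\mu_W(\alpha)$, over all pairs $(W,\alpha)$;
- $\mu_S(\alpha)$, over all scopes $S$ and forbidden assignments $\alpha$.

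Define $\bar\theta$ by $\bar\theta_0=1$ and $\bar\theta_\chi=\theta_\chi/(1+2Mv(\theta))$ for nontrivial $\chi$.

**Lemma 4.8.** *For every $\theta\in\mathbb R^{\mathcal X}$, we have $\bar\theta\in\Theta_0$. Write $g_\theta-g_{\theta_*}=-m(\bar\theta)+R'_\theta$. If the condition in (4.3) holds, then*
$$\|R'_\theta\|_{L_2(\mathsf P_\pi)}\le m(\bar\theta)/20+3M^2v(\theta).$$
*If (4.4) holds as well, then the same bound is valid for $\|R'_\theta\|_{\psi_2}$ under $\mathsf P_0$.*

*Proof.* Let $v=v(\theta)$. The sum of $\theta_\chi\chi(\alpha)$ over the nontrivial $\chi\in\mathcal X_W$ equals $|\mathcal C_W|\mu_W(\alpha)-\theta_0$, which is at least $-(1+2Mv)$. Hence $\bar\theta\in\Theta_0$, and consequently $\|\theta-\bar\theta\|_\infty\le2Mv$.

A scope has at most $p^3$ assignments, so $\iota(\bar\theta)\le3p^3Mv$. Since $1/\kappa\le p$ and $6p^4\le M$, we get $\lambda(\bar\theta)\le5m(\bar\theta)+M^2v$.

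The condition in (4.3) implies that $q\Lambda\le p$. Thus, for every $\theta$,
$$|g_\theta|\le q\Lambda p^2\|\theta\|_\infty\le M\|\theta\|_\infty.\tag{4.5}$$
It follows that $|R'_\theta-R_{\bar\theta}|\le2M^2v$. Now apply (4.3) or (4.4) to $\bar\theta$. ∎

### 4.4. Proof of Theorem 2.1.

Relate $\beta\in\mathbb R^{\mathcal X}$ to $\theta$ by $\theta_0=2\beta_0$ and $\theta_\chi=2M\beta_\chi$ for nontrivial $\chi$. The point $\beta_*$ corresponding to $\theta_*$ lies in the unit ball. On this ball, $|\theta_0|\le2$, $\|\theta\|_\infty\le2M$ and $v(\theta)\le2M$.

We specify a covariate $Z$ through the linear form $\beta\mapsto f_\beta(Z)$. Let $P_{\tau,\pi}$ be the mixture of the following three kinds of observations.

1. With probability $(1-\tau)/2$: $f_\beta(Z)=\theta_0$ and $Y=\zeta$.
2. With probability $(1-\tau)/2$: $Y=1$, and $f_\beta(Z)$ is drawn uniformly from a list of at most $2M$ forms. The list contains $\theta_0+\mu_W(\alpha)/M$ for every pair $(W,\alpha)$, and $\theta_0-\mu_S(\alpha)/M$ for every forbidden pair $(S,\alpha)$.
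3. With probability $\tau$: $f_\beta(Z)=g_\theta$ with $(x,\xi)\sim\mathsf P_\pi$, and $Y=\zeta$.

The first two kinds make the hinge loss enforce the inequalities that define $\Theta$.

**Lemma 4.9.** *Assume the condition in (4.3), and let $0<\tau\le M^{-9}$. Then $P_{\tau,\pi}\in\mathcal P_{\rm svm}$, its risk is minimized at $\beta_*$, and $\mathcal E(\beta)\ge\tau\,m(\bar\theta)/8$.*

*Proof.* We have $\|Z\|\le4$ for the first two kinds, and $\|Z\|\le2M^2$ for the third by (4.5). Hence $\mathbb E\|Z\|^4\le257$.

Write $m=m(\bar\theta)$ and $v=v(\theta)$. Let $\mathcal E_i$ be the expectation of $\ell_\beta-\ell_{\beta_*}$ given that the observation is of kind $i$. For the hinge loss,
$$\varphi(u)-\varphi(1)\ge|u-1|/4,$$
so $\mathcal E_1\ge|\theta_0-1|/4$. Observations of the second kind have zero loss at $\beta_*$, so $\mathcal E_2\ge0$.

An inequality of $\Theta$ that is violated by $u$ causes a loss of at least $u/M-|\theta_0-1|$ on the corresponding observation. With $\mathcal E_{12}:=\mathcal E_1+\mathcal E_2$, it follows that
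$$v\le M(4\mathcal E_1+2M\mathcal E_2)\le2M^2\mathcal E_{12}.$$

For the third kind, $\varphi(g_\theta)-\varphi(g_{\theta_*})$ is at least $m/4-|R'_\theta|$ if the pair $(x,\xi)$ is not exceptional. Otherwise it is at least $-m-|R'_\theta|$. Since $\pi\le1/20$, Lemma 4.8 gives
$$\mathcal E_3\ge m/8-3M^2v\ge m/8-6M^4\mathcal E_{12}.$$
Therefore
$$\mathbb E(\ell_\beta-\ell_{\beta_*})=\frac{1-\tau}2\,\mathcal E_{12}+\tau\mathcal E_3\ge\frac{\mathcal E_{12}}4+\frac{\tau m}8.\tag{4.6}$$
In particular, $\beta_*$ minimizes the risk.

It remains to check Bernstein's condition. For the first kind, $|\ell_\beta-\ell_{\beta_*}|\le|\theta_0-1|\le3$. For the second kind, $0\le\ell_\beta-\ell_{\beta_*}\le5$. Using Lemma 4.8 and $v^2\le4M^3\mathcal E_{12}$, we obtain
$$\mathbb E(\ell_\beta-\ell_{\beta_*})^2\le\tfrac12(12\mathcal E_1+5\mathcal E_2)+\tau(2m+3M^2v)^2\le7\mathcal E_{12}+8\tau m.$$
By (4.6), this is at most $64\,\mathcal E(\beta)$. ∎

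We now describe the reduction. Use the trivial multiplier, let $q$ be the largest power of two not exceeding $\kappa^{-1/2}$, and set
$$\tau=M^{-9},\qquad\varepsilon=\frac{8\tau\log_2q}{q},\qquad Q=P_{\tau,1/q}.$$
An observation from $Q$ can be generated in time polynomial in $M$ without knowing $\Phi_*$. The clean distribution $P$ depends on the sense under consideration.

- For (C), let $P$ be $Q$ conditioned on the observation not being exceptional. Then $Q\ge(1-\tau/q)P$, and $P=P_{\tau',0}$ for some $\tau'\in[\tau/2,\tau]$.
- For (H), let $P=P_{\tau,\pi}$ with $\pi=q^{-3}$. By (4.2), $\mathrm{KL}(Q\|P)\le\varepsilon/4$.

In both cases, the condition in (4.3) holds when $\kappa$ is small. Suppose that a learner has accuracy
$$\frac\tau{40}=\frac{q}{320\log_2q}\,\varepsilon\tag{4.7}$$
on $P$, and run it on a sample from $Q$. By Lemmas 4.2 and 4.9, its output satisfies $m(\bar\theta)\le2/5$ with probability at least $1/2$. By (4.1), we then recover the solution of the constraint system.

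(a) Use (P1) with $J>4K+3$. Then $M$ and $1/\varepsilon$ are polynomial in $n$, and $q\ge\frac12(\log_2n)^{(J-3)/4}$. For large $n$, the quantity (4.7) exceeds $\varepsilon\log^K(1/\varepsilon)$. Lemma 4.1(a) now gives NP = RP.

(b) Use (P2). For large $n$, we have $1/\varepsilon\le p^{64r}$ and $q/(320\log_2q)\ge p^{1/3}$. Hence (4.7) is at least $\varepsilon^{1-1/(192r)}$. If the learner has exponent $A$, the whole reduction takes time $p^{CAr}=O(2^{CAr2^{-r}n})$. For $r=\lceil C_0\log A\rceil$ with $C_0$ large enough, this contradicts Lemma 4.1(b). ∎

### 4.5. Proof of Theorem 2.2.

Part (a) is proved in the appendix. For the lower bounds, take $\mathcal K=\Theta$, $f_\theta(Z)=t\,g_\theta$ and $Y=\zeta$, where $0<t\le1$ and $(x,\xi)\sim\mathsf P_\pi$.

**Lemma 4.10.** *Assume (4.4). Suppose either that $\pi=0$, or that $\Lambda=1$ and $q\pi\le\min(10^{-4},(tq)^{-3})$. Then this problem is regular, its risk is minimized at $\theta_*$, and $\mathcal E(\theta)\ge t\,m(\theta)/100$.*

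*Proof.* Write $m=m(\theta)$. On $\Theta$ we have $\lambda(\theta)=5m$. For both losses, $\varphi$ has a subgradient $-c_t\le-1/60$ at $t$.

If the pair $(x,\xi)$ is not exceptional, then
$$\varphi(tg_\theta)-\varphi(t)\ge c_t\,t\,(m-R_\theta),$$
and $\|R_\theta\|_{L_4(\mathsf P_0)}\le10^{-3}m$ by (4.4). If it is exceptional, then $|g_\theta-g_{\theta_*}|\le11qm$ by Lemma 4.7. Therefore
$$\mathbb E(\ell_\theta-\ell_{\theta_*})\ge tm\Big(\frac{0.999(1-\pi)}{60}-11q\pi\Big)\ge\frac{tm}{100}.$$
The assumptions give $tq^2\pi\le1$ and $(tq)^4\pi\le1$. Hence
$$\mathbb E(\ell_\theta-\ell_{\theta_*})^2\le t^2m^2(2+121q^2\pi)\le123\,tm,\qquad\mathbb Ef_\theta^4(Z)\le2+(tq)^4\pi\le3.\qquad∎$$

(b) Use (P1) with $J=4$ and the trivial multiplier. Choose $q$ and $\pi$ as follows.

- For (C), let $q$ be the least power of two with $q\ge1/\varepsilon$, and let $\pi=0$.
- For (H), let $q$ be the least power of two with $q\ge4\varepsilon^{-1}\log(10^4B^3)$, and let $\pi=10^{-4}/(qB^3)$.

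In both cases set $t=\min(1,B/q)$, so that $|f_\theta(Z)|\le tq\le B$. Since $q$ is fixed and $\kappa\to0$, Lemma 4.10 applies for large $n$, and the problem belongs to $\mathcal P_B$.

Let $Q$ be the law obtained by replacing $\mathsf P_\pi$ with $\mathsf P_{1/q}$. It can be simulated. In the first case $Q\ge(1-\varepsilon)P$, and in the second $\mathrm{KL}(Q\|P)\le\varepsilon/4$ by (4.2).

As in Section 4.4, a learner with accuracy $t/250$ reveals the solution when it is run on $Q$. It remains to note that $t\ge c\delta_{\rm C}$ in the first case and $t\ge c\delta_{\rm H}$ in the second.

(c) By Parseval's identity, the quadratic form
$$\mathcal N(\theta):=\mathbb E_x\|\mu_x^\theta\|^2+\|\theta\|^2/M$$
is diagonal. It is positive definite, and it is at most 2 on $\Theta$. Given $x$, the variables $\xi_a$ are orthogonal under $\mathsf P_0$ and have second moments at most $q$. Thus $\mathbb Eg_\theta^2\le q\,\mathcal N(\theta)$ for all $\theta\in\mathbb R^{\mathcal X}$.

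Rescale the coordinates by rational factors to obtain a parameter $\beta$ with $\mathcal N(\theta)/8\le\|\beta\|^2\le\mathcal N(\theta)/2$. Then $\mathcal K$ lies in the unit ball, and $\mathbb EZZ^\top\preceq8t^2q\,I$. Now repeat the argument for (C) with $t=\min(B/q,\,1/\lceil\sqrt{8q}\,\rceil)$. ∎

### 4.6. Proof of Theorem 2.3.

We turn a learner with exponent $A$ into a distinguisher for (XOR). Fix a large power of two $q$ and then a large odd $k$, and let $n\to\infty$. Suppose first that the labels come from a vector $w$, and write $w_U=\prod_iw_{U_i}$.

*The constraint system.* The correlation of the label with $w'_U$ is $\frac12(\langle w,w'\rangle/n)^k$. It equals $1/2$ for $w'=w$, and it is at most $1/2-1/n$ otherwise. Compute the empirical correlation from $n^4$ pairs. By Hoeffding's inequality and the union bound, with probability $1-o(1)$ the vector $w$ is the only $w'$ whose empirical correlation exceeds $1/2-1/(2n)$.

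Build a circuit that performs this test and also computes all products of at most $\sqrt{2qk}$ of its inputs. Its gate equations, together with the requirement that the test accept, form a uniquely solvable system. Apply (P1) with $J=4$ to this system. Then $M=n^{O(\sqrt{qk})}$, with an absolute implied constant.

*The multipliers.* Call $U$ *good* if $|\sum_iw_{U_i}|\le\sqrt{2qk}$. With probability $1-o(1)$, the vector $w$ satisfies $(n^{-1}\sum_jw_j)^2\le1/k$. In that case Markov's inequality shows that $U$ is good with probability at least $1-1/q$.

The parity $w_U$ is a function of the odd integer $\sum_iw_{U_i}$. By interpolation, there is a polynomial $\Pi$ of degree at most $\sqrt{2qk}$ such that $\Pi(\sum_iw_{U_i})=w_U$ for all good $U$. Expanding it into products gives functions $\omega^U_y$, computable from $U$ alone, with
$$\sum_y\omega_y^U(\Phi_*(y))=w_U\quad\text{for good }U,\qquad\sum_y\|\omega_y^U\|_\infty\le\Lambda(k,q).$$

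*The observations.* Given a fresh pair $(U,Y)$, draw $(x,\xi)\sim\mathsf P_{1/q}$, and let $Z$ represent the form $g_\theta$ with multiplier $\omega^U$. Call the observation *clean* if $U$ is good and $(x,\xi)$ is not exceptional. This happens with probability at least $1-2/q$.

For a clean observation, $g_{\theta_*}=w_U$ and $Yg_\theta=\zeta\,(w_Ug_\theta)$. Here $w_Ug_\theta$ is the form of the normalized multiplier $w_U\omega^U$. So, for large $n$, Lemmas 4.9 and 4.10 apply conditionally on each good $U$. The minimizer does not depend on $U$, and the inequalities in these lemmas are linear in the distribution. They therefore remain true after averaging over $U$.

(a) Take $\mathcal K=\Theta$ and $t=1$, with $2/q\le\min(\varepsilon,\delta/2)$. With probability at least $1/2$, the learner's classifier has error at most $1/2-\delta$ on clean observations. It then predicts a fresh label with error at most $1/2-\delta/2$.

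(b) Use the observations above as the third kind in Section 4.4, with $\tau=M^{-9}$ and $\varepsilon=2\tau/q$. Under the clean distribution, the third kind has probability at least $\tau/2$. Within each kind, $f_{\beta_*}$ minimizes the conditional hinge risk pointwise. Moreover, $\varphi(u)-\varphi(1)\ge1/2$ for $u\le0$.

Hence a predictor with excess risk at most $K\varepsilon$ has the wrong sign on at most a fraction $8K/q$ of the clean observations of the third kind. For large $q$, it predicts a fresh label with error at most $1/3$.

In both cases, we test the predictor on $n$ further pairs, stopping the learner if it exceeds its time bound. When the labels are uniformly random, every predictor has error $1/2$. The test therefore has advantage at least $1/2-o(1)$. It runs in polynomial time and uses $n^{O(A\sqrt{qk})}$ pairs, which is fewer than $n^{\gamma k}$ when $k$ is large. This contradicts (XOR). ∎

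### 4.7. Proof of Theorem 3.1.

Use (P1) with $J=4$, the trivial multiplier, and a fixed $q\ge1/\varepsilon$. Let $V$ be the number of windows. We parametrize the $\ell_1$ ball by $\beta=u/V$, where $u=(u_W(\alpha))$ and $\|u\|_1\le V$. The target is $u_*=(\mu_W^{\theta_*}(\alpha))$.

For each $\chi\in\mathcal X$, fix a window $W$ with $\chi\in\mathcal X_W$, and set $\theta_\chi(u)=\sum_\alpha u_W(\alpha)\chi(\alpha)$. Then $\theta(u_*)=\theta_*$. Let $Gu-b$ be the vector with the following entries:

- $\theta_0(u)-1$;
- $u_W(\alpha)-\mu_W^{\theta(u)}(\alpha)$, for all pairs $(W,\alpha)$;
- $\mu_S^{\theta(u)}(\alpha)$, for all forbidden pairs $(S,\alpha)$.

This vector vanishes at $u_*$. Put $e=\|Gu-b\|$. The entries of $u$ sum to at least $V-2Me$, so their negative parts sum to at most $Me$. Consequently, $v(\theta(u))\le2Me$.

Let $\sigma$ be an independent vector of symmetric random signs, and let $s_0\ge5\sqrt T$ be an integer. Define
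$$f_u(Z)=s_0\big(g_{\theta(u)}+M^4\langle\sigma,Gu\rangle\big),\qquad Y=s_0\big(1+M^4\langle\sigma,b\rangle\big)+\eta.$$
Let $P$ and $Q$ be the laws of $(Z,Y)$ under $\mathsf P_0$ and $\mathsf P_{1/q}$ respectively. Then $Q\ge(1-\varepsilon)P$, and $Q$ can be simulated.

Under $P$ we have $Y=f_{u_*}(Z)+\eta$. With $\theta=\theta(u)$ and $m=m(\bar\theta)$,
$$(f_u-f_{u_*})/s_0=\big(-m+M^4\langle\sigma,Gu-b\rangle\big)+R'_\theta.$$
The first term on the right has $L_2$ norm $\varrho:=(m^2+M^8e^2)^{1/2}$ and $\psi_2$ norm at most $C\varrho$. For large $n$, Lemma 4.8 bounds both norms of $R'_\theta$ by $m/20+6M^3e\le\varrho/2$.

Thus (3.1) holds, and the excess risk is at least $s_0^2m^2/4$. Accuracy $T$ therefore gives $m\le2/5$. The theorem follows from (4.1) and Lemma 4.1(a). ∎

## Appendix A. Remaining proofs.

Write $W_\beta=\ell_\beta-\ell_{\beta_*}$, let $P_N$ denote the empirical mean, and take $N=\lceil Cd/\varepsilon^2\rceil$. The concentration, symmetrization and contraction inequalities used below can be found in [10]. We rely on two standard facts.

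- Let $F$ be 1-Lipschitz with $F(0)=0$. For a clean sample from a regular problem, symmetrization and contraction give
$$\mathbb E\sup_\beta|(P_N-P)F(W_\beta)|\le CD\sqrt{d/N}\le\varepsilon.$$
- A sample from $Q\ge(1-\varepsilon)P$ can be coupled with a clean sample so that, with probability at least $7/8$, the two differ in at most $8\varepsilon N$ places.

### A.1. Proof of Proposition 2.1.

We use a min-max estimator in the manner of [3]. Let $F$ be truncation to $[-D^2,D^2]$, and let $\widehat\beta$ minimize $\sup_{\beta'}P_NF(\ell_\beta-\ell_{\beta'})$. Since $|u-F(u)|\le u^2/(4D^2)$, we have $PF(W_\beta)\ge\frac34\mathcal E(\beta)$.

Set $\delta=CD^2\varepsilon$. The functions $F(W_\beta)/(1+\mathcal E(\beta)/\delta)$ are bounded by $D^2$ and have variance at most $D^2\delta$. By Talagrand's inequality, with probability at least $1-e^{-\varepsilon N}$, all their empirical means are within $\delta/2$ of their expectations. Contamination changes $P_NF(W_\beta)$ by at most $16D^2\varepsilon\le\delta/2$.

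Thus $P_NF(W_\beta)\ge\mathcal E(\beta)/4-\delta$ for all $\beta$. As $F$ is odd, the objective at $\beta_*$ is at most $\delta$. It follows that $\mathcal E(\widehat\beta)\le8\delta$. ∎

### A.2. Proof of Theorem 2.2(a).

The bound $B$ can be checked for each observation by linear programming. An $\varepsilon$-minimizer $\widehat\beta$ of the empirical risk can then be found by convex programming. Assumption 1 gives $\mathcal E(\beta)\le2D$ for every $\beta$, which accounts for the minimum with 1 in $\delta_{\rm C}$ and $\delta_{\rm H}$.

For (C), the outliers change $P_NW_\beta$ by at most $32B\varepsilon$, where discarded observations count as zero. With probability at least $7/8$, the clean empirical means are all within $8\varepsilon$ of their expectations. Hence $\mathcal E(\widehat\beta)\le CB\varepsilon$ with probability at least $3/4$.

For (H), let $\delta=C_1B\varepsilon/\log(2B)$ with $C_1$ large. We may assume that $\delta\le D$. If $\mathcal E(\beta)\ge\delta$, then Bennett's inequality gives
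$$\Pr\big(P_NW_\beta\le\mathcal E(\beta)/2\big)\le\exp\Big(-\frac{N\delta}{16B}\log\big(1+2B/D^2\big)\Big)\le e^{-2\varepsilon N}.$$
The class has a $(\delta/8)$-net in $L_\infty(P)$ with at most $(1+16B/\delta)^d\le e^{\varepsilon N}$ elements. By the union bound, with probability at least $1-e^{-\varepsilon N}$, every $\beta$ with $\mathcal E(\beta)\ge2\delta$ has $P_NW_\beta>3\delta/8\ge\varepsilon$. On this event, $\mathcal E(\widehat\beta)<2\delta$. ∎
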